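# Lower Bounds for Error Compensated Loopless SVRG, Quartz, and SDCA with the TopK Compressor

Claude

*Autonomous unpublished manuscript*

## Abstract

Error compensation allows distributed methods to converge with biased compressors such as TopK. The known bounds for error compensated loopless SVRG (EC-LSVRG, smooth case), Quartz (EC-Quartz), and SDCA (EC-SDCA) contain two geometric means of smoothness constants that are absent for RandK. We ask whether they can be removed for TopK. For EC-SDCA we construct ridge regression problems on which the entire bound is attained up to a constant factor, however the stepsize is tuned in its standard range. The first geometric mean is also attained by EC-LSVRG and, with one sample per node, by EC-Quartz. Hence, on $n$ nodes, each method can need $\Omega(\sqrt n)$ times more iterations with TopK than with RandK, and $\Omega(\sqrt n)$ times more communication than without compression. The lower bounds concern the asymptotic linear rate with a constant stepsize and a fixed tie-breaking order on each node. They assume a small ratio $K/d$, sufficiently many nodes, and an upper bound on the strong convexity parameter. Finally, we show that on nonnegative data with comparable $\ell_1$ norms, EC-Quartz and EC-SDCA with TopK do satisfy the RandK bound.

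## 1 Introduction

We study the distributed problem

$$\min_{x\in\mathbb R^d}P(x):=f(x)+\psi(x),\qquad f=\frac1n\sum_{\tau=1}^nf^{(\tau)},\qquad f^{(\tau)}=\frac1m\sum_{i=1}^mf_i^{(\tau)},\tag{1}$$

in which node $\tau$ stores $m$ smooth convex losses and $\psi$ is a convex regularizer. The smoothness constants of $f$, $f^{(\tau)}$, and $f_i^{(\tau)}$ are $L_f$, $\bar L$, and $L$, and the strong convexity parameter is $\mu$. The ratio $\bar L/L_f$ can be as large as $n$, and $L/\bar L$ as large as $m$.

To save communication, a node can send only $K$ of the $d$ entries of its update and carry the remainder over to the next iteration. This is error compensation (Seide et al., 2014; Stich et al., 2018). Together with variance reduction it gives linear convergence (Gorbunov et al., 2020). Qian et al. (2021) introduced EC-LSVRG, EC-Quartz, and EC-SDCA, which converge linearly using contraction compressors only. Qian et al. (2023) later accelerated error compensated methods by Catalyst.

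Let $\delta=K/d$. In the bounds of Qian et al. (2021) for EC-Quartz, EC-SDCA, and smooth EC-LSVRG, compression adds the following terms to the coefficient of $\ln\frac1\epsilon$:

$$\frac{\sqrt{L_f\bar L}}{\delta\mu}+\frac{\sqrt{L_fL}}{\sqrt\delta\,\mu}\quad\text{for TopK},\qquad\qquad\frac{L_f}{\delta\mu}\quad\text{for RandK}.$$

The two resulting bounds can differ by a factor of order $\sqrt n$. Yet Top1 performs very well in the experiments of that paper, so one may suspect that its analysis is loose.

Earlier negative results do not decide this. Beznosikov et al. (2023) showed that Top1 can diverge on three nodes *without* error compensation. Our data vectors have a few large negative entries and many small positive ones, and this pattern comes from their example. Berg Thomsen et al. (2025, 2026) found tight rates for error feedback and EF21. Their worst case is over all contraction compressors, and their rates do not distinguish $L_f$ from the local constants. The lower bounds of Huang et al. (2022) also use a single smoothness constant. Horváth and Richtárik (2020) argued for unbiased compression on the basis of upper bounds and experiments. Richtárik et al. (2023) observed that EF21 with TopK gains nothing from identical nodes, and improved its upper bound for sparse data. We know of no earlier lower bound that matches either geometric mean for TopK.

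### 1.1 Contributions

We measure the complexity of a run by

$$\mathcal I:=\inf\big\{t>0:\ \mathbb E[P(x^k)-P(x^*)]=O(\exp(-k/t))\text{ as }k\to\infty\big\},$$

with $\inf\emptyset=\infty$. This is the coefficient of $\ln\frac1\epsilon$ in the iteration complexity as $\epsilon\to0$.

An *instance* consists of a problem, a starting point, the number $K$, and a tie-breaking order for each node. All our hard instances are quadratic, have dimension polynomial in $n$, $m$, and $1/\delta$, and do not depend on the stepsize. Throughout, $C$ is a sufficiently large absolute constant, which we have not tried to optimize. All lower bounds assume $\delta\le1/C$ and $n\ge C$.

#### 1.1.1 Smooth case for EC-LSVRG

If $\mu\le\min\{L_f,\delta\sqrt{L_f\bar L}\}$, there is an instance on which EC-LSVRG with TopK has

$$\mathcal I=\Omega\Big(\frac{\sqrt{L_f\bar L}}{\delta\mu}\Big)$$

for every stepsize and every update probability of the reference point.

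#### 1.1.2 Ridge regression for EC-Quartz and EC-SDCA

Here $R^2$, $\bar R^2$, $R_m^2$, and $\lambda$ play the roles of $L_f$, $\bar L$, $L$, and $\mu$. If $\lambda\le\min\{R^2,m\delta R\bar R\}$ and $n\ge C\ln\frac1\delta$, there is an instance on which EC-SDCA with TopK has

$$\mathcal I=\Omega\Big(\frac1\delta+m+\frac{R_m^2}{n\lambda}+\frac{R^2}{\lambda}+\frac{R\bar R}{\delta\lambda}+\frac{RR_m}{\sqrt\delta\,\lambda}\Big)$$

for every stepsize $\theta\le1/m$. This matches every term of the upper bound. For EC-Quartz we prove the matching bound when $m=1$ and $\lambda\le R^2$. The $\sqrt n$ separations between TopK and RandK follow in Corollary 3.3.

#### 1.1.3 Nonnegative data

For EC-Quartz and EC-SDCA with TopK and vector-valued samples, the two geometric means can be replaced by one term that depends on the $\ell_1$ norms of the samples. For nonnegative samples with comparable $\ell_1$ norms, this gives the RandK bound.

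Our lower bounds are specific to the three methods with constant stepsizes. A different method can simulate an uncompressed one by sending each vector in $\lceil d/K\rceil$ pieces. We do not decide whether the second geometric mean is necessary for EC-LSVRG or EC-Quartz.

### 1.2 Compression methods

TopK keeps the $K$ entries of largest magnitude and sets the others to zero. RandK keeps $K$ uniformly random entries, chosen independently on each node. Both satisfy $\mathbb E\|x-Q(x)\|^2\le(1-K/d)\|x\|^2$.

The upper bounds hold for any way of breaking ties in TopK. In our instances, each node uses its own fixed order of the coordinates. The order only ensures that certain classes of equal entries are sent together. No argument depends on which class wins a tie.

## 2 A Lower Bound for Error Compensated L-SVRG

Let $\psi=0$. EC-LSVRG has a stepsize $\eta>0$ and a probability $p\in(0,1]$, and starts from $w^0=x^0$ and $e_\tau^0=0$. In iteration $k$, node $\tau$ draws $i$ uniformly from $[m]$ and computes

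$$\begin{aligned}
z_\tau^k&=e_\tau^k+\eta\big(\nabla f_i^{(\tau)}(x^k)-\nabla f_i^{(\tau)}(w^k)+\nabla f^{(\tau)}(w^k)-h_\tau^k\big),\\
y_\tau^k&=Q(z_\tau^k),\qquad e_\tau^{k+1}=z_\tau^k-y_\tau^k,\qquad h_\tau^{k+1}=h_\tau^k+Q_1\big(\nabla f^{(\tau)}(w^k)-h_\tau^k\big).
\end{aligned}$$

Then $x^{k+1}=x^k-\frac1n\sum_\tau(y_\tau^k+\eta h_\tau^k)$. The reference point $w^{k+1}$ is $x^k$ with probability $p$ and $w^k$ otherwise.

Suppose $Q=Q_1$, $L=O(\bar L)$, and $p=\delta$. Theorems 2.8–2.11 of Qian et al. (2021) then give the complexity $O\big(\frac{\sqrt{L_f\bar L}}{\delta\mu}\ln\frac1\epsilon\big)$ for TopK and $O\big(\frac{L_f}{\delta\mu}\ln\frac1\epsilon\big)$ for RandK. On strongly convex quadratics, their Lyapunov functions dominate a multiple of the squared distance from the iterate to $x^*$. So their bounds, here and in Section 3, are also bounds on $\mathcal I$.

**Theorem 2.1.** Let $\delta\le1/C$, $n\ge C$, $m\ge1$, $L_f\le\bar L\le nL_f$, and $0<\mu\le\min\{L_f,\delta\sqrt{L_f\bar L}\}$. There is a quadratic instance with $\delta\le K/d\le8\delta$ such that:

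(i) $f$ is $\mu$-strongly convex and $CL_f$-smooth, and every $f_i^{(\tau)}$ is convex and $C\bar L$-smooth;

(ii) for all $\eta>0$ and $p\in(0,1]$, EC-LSVRG with $Q=Q_1=\mathrm{TopK}$ and $h_\tau^0=0$ has

$$\mathcal I\ge\frac{\sqrt{L_f\bar L}}{4\delta\mu}.$$

The mechanism is as follows. The large entries of each local gradient point against the global gradient, and the small entries point along it. TopK sends the large ones, so the iterate moves away from the solution. Error compensation would eventually send the small entries, but the gradients grow so fast that their accumulated sums never catch up. The nodes place their large entries independently, which keeps $L_f$ small without weakening this effect.

## 3 Bounds for Error Compensated Quartz and Error Compensated SDCA

Let $N=mn$ and consider

$$\min_{x\in\mathbb R^d}P(x)=\frac1N\sum_{\tau=1}^n\sum_{i=1}^m\phi_{i\tau}(A_{i\tau}^\top x)+\lambda g(x),\tag{2}$$

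where $A_{i\tau}\in\mathbb R^d$, each $\phi_{i\tau}$ is convex and $\frac1\gamma$-smooth, and $g$ is $1$-strongly convex. The dual objective is

$$D(\alpha)=-\lambda g^*\Big(\frac1{\lambda N}\sum_{i,\tau}A_{i\tau}\alpha_{i\tau}\Big)-\frac1N\sum_{i,\tau}\phi_{i\tau}^*(-\alpha_{i\tau}).$$

The *data constants* $(R,\bar R,R_m)$ are defined by

$$R^2=\Big\|\frac1N\sum_{i,\tau}A_{i\tau}A_{i\tau}^\top\Big\|,\qquad\bar R^2=\max_\tau\Big\|\frac1m\sum_iA_{i\tau}A_{i\tau}^\top\Big\|,\qquad R_m=\max_{i,\tau}\|A_{i\tau}\|.$$

They always satisfy

$$R^2\le\bar R^2\le nR^2,\qquad\bar R^2\le R_m^2\le m\bar R^2.\tag{3}$$

Both methods have a stepsize $\theta$, which we take in $(0,1/m]$ so that the dual update is a convex combination. Write $\eta=\theta/\lambda$. They start from $x^0$, $\alpha^0$, $u^0=\frac1{\lambda N}\sum A_{i\tau}\alpha_{i\tau}^0$, and $e_\tau^0=0$, and set

$$x^{k+1}=(1-\theta)x^k+\theta\nabla g^*(u^k)\quad\text{(EC-Quartz)},\qquad x^{k+1}=\nabla g^*(u^k)\quad\text{(EC-SDCA)}.$$

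Define the residuals $r_{i\tau}^k=\alpha_{i\tau}^k+\phi_{i\tau}'(A_{i\tau}^\top x^{k+1})$. Each node $\tau$ draws $i\in[m]$ uniformly and independently, decreases $\alpha_{i\tau}$ by $\theta m\,r_{i\tau}^k$, and computes

$$z_\tau^k=e_\tau^k+\eta r_{i\tau}^kA_{i\tau},\qquad y_\tau^k=Q(z_\tau^k),\qquad e_\tau^{k+1}=z_\tau^k-y_\tau^k.$$

Then $u^{k+1}=u^k-\frac1n\sum_\tau y_\tau^k$. Our $e$ and $y$ are the negatives of those in Qian et al. (2021), which makes no difference for TopK or RandK. By induction,

$$u^k=\frac1{\lambda N}\sum_{i,\tau}A_{i\tau}\alpha_{i\tau}^k+\frac1n\sum_\tau e_\tau^k.\tag{4}$$

For $\lambda\gamma\le R^2$, Theorems 3.3–3.6 of Qian et al. (2021) give both methods the complexity $O(\mathcal B_{\rm Top}\ln\frac1\epsilon)$ with TopK and $O(\mathcal B_{\rm Rand}\ln\frac1\epsilon)$ with RandK, where

$$\mathcal B_0=m+\frac{R_m^2}{n\lambda\gamma}+\frac{R^2}{\lambda\gamma},\qquad\mathcal B_{\rm Top}=\mathcal B_0+\frac1\delta+\frac{R\bar R}{\delta\lambda\gamma}+\frac{RR_m}{\sqrt\delta\,\lambda\gamma},\qquad\mathcal B_{\rm Rand}=\mathcal B_0+\frac1\delta+\frac{R^2}{\delta\lambda\gamma}.$$

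Without compression, their bound is $O(\mathcal B_0\ln\frac1\epsilon)$.

A *ridge instance* has $\phi_{i\tau}(t)=t^2/2$ and $g(x)=\|x\|^2/2$. Thus $\gamma=1$ and $x^*=0$.

### 3.1 Lower bound for EC-Quartz

**Theorem 3.1.** Let $\delta\le1/C$, $n\ge C$, $m=1$, and $0<\lambda\le R^2\le\bar R^2\le nR^2$. There is a ridge instance with $\delta\le K/d\le8\delta$ and data constants at most $(CR,C\bar R,C\bar R)$ on which EC-Quartz with TopK has

$$\mathcal I\ge\frac{R\bar R}{4\delta\lambda}\qquad\text{for all }\theta\in(0,1].$$

For $m=1$ this is $\Omega(\mathcal B_{\rm Top})$. The mechanism of Section 2 covers only large stepsizes here, because Quartz averages its primal iterates. For smaller stepsizes we prove an inequality for the TopK error under any slowly varying input. It implies that the error adds more energy to the iteration than the method removes.

### 3.2 Lower bound for EC-SDCA

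**Theorem 3.2.** Let $\delta\le1/C$, $n\ge C\ln\frac1\delta$, and $m\ge1$. Let $R,\bar R,R_m$ satisfy (3), and let $0<\lambda\le\min\{R^2,m\delta R\bar R\}$. There is a ridge instance with $\delta\le K/d\le8\delta$ and data constants at most $(CR,C\bar R,CR_m)$ on which EC-SDCA with TopK has

$$\mathcal I\ge\mathcal B_{\rm Top}/C\qquad\text{for all }\theta\in(0,1/m].$$

When $m\ge1/\delta$, the condition on $\lambda$ reduces to $\lambda\le R^2$, which the upper bound also assumes.

**Corollary 3.3.** Let $\delta\le1/C$ and $n\ge C\ln\frac1\delta$, and let all methods be optimally tuned.

(i) Let $\kappa\ge1/\delta$. Each of the three methods has an instance with $K/d=\Theta(\delta)$ on which $\mathcal I$ is $\Theta(\sqrt n\,\kappa/\delta)$ with TopK, $O(\kappa/\delta)$ with RandK, and $O(\kappa)$ without compression. So, as $\epsilon\to0$, TopK sends $\Omega(\sqrt n)$ times more numbers than the uncompressed method.

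(ii) Let $\kappa\ge n$. EC-SDCA has an instance with $K/d=\Theta(\delta)$ and $\bar R=O(R)$ on which $\mathcal I$ is $\Theta(\sqrt n\,\kappa/\delta)$ with TopK and $O(\kappa/\delta)$ with RandK.

*Proof.* For (i), take $m=1$, $\bar L=nL_f$, $\bar R^2=R_m^2=nR^2$, and $L_f/\mu=R^2/\lambda=\kappa$. For (ii), take $m=\lceil n/\delta\rceil$, $\bar R=R$, $R_m^2=mR^2$, and $R^2/\lambda=\kappa$. Apply the three theorems and the quoted upper bounds. ∎

### 3.3 Convergence on nonnegative data

Let $R_1=\max_{i,\tau}\|A_{i\tau}\|_1/\sqrt d$. Let $\Delta^k=P(x^k)-D(\alpha^k)$ for EC-Quartz and $\Delta^k=D(\alpha^*)-D(\alpha^k)$ for EC-SDCA.

**Theorem 3.4.** Consider problem (2) with $0<\lambda\gamma\le R^2$. Use TopK with any tie-breaking, let $\delta=K/d$, and choose

$$\frac1\theta=\mathcal B_0+\frac{34RR_1}{\delta\lambda\gamma}.$$

Then both methods satisfy $\mathbb E[\Delta^k]\le(1-\min\{\theta,\delta/8\})^k\Delta^0$.

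If all samples are nonnegative, testing the definition of $R$ on the all-ones vector gives $R^2\ge\frac1{Nd}\sum\|A_{i\tau}\|_1^2$. If their $\ell_1$ norms also agree up to a constant factor, then $R_1=O(R)$ and the complexity is $O(\mathcal B_{\rm Rand}\ln\frac1\epsilon)$. This covers one-hot encoded categorical data, however the samples are assigned to the nodes.

# Appendix

## A The Hard Instances

Set $C_0=2^{40}$ and $C_1=100C_0$. Let $T$ be the power of two with $\frac1{8\delta}<T\le\frac1{4\delta}$. Since $\delta\le1/C$, we may assume $T\ge2^{16}$.

### A.1 Two types of blocks

Inside a block of dimension $d$ we use the inner product $\langle x,x'\rangle=\frac1d\sum_jx_jx_j'$. Dividing all vectors by $\sqrt d$ turns it into the standard one, and this scaling commutes with TopK.

Let $\Lambda$ be a set of *labels* whose size is a power of two and a multiple of $T$. Choose maps $\ell_1,\dots,\ell_n:[d]\to\Lambda$ that are uniformly distributed and pairwise independent under the uniform distribution on $[d]$. For example, identify $\Lambda$ with the field $\mathbb F_q$, and take distinct linear forms with first coefficient $1$ on $\mathbb F_q^s$, where $s=1+\lceil\log_qn\rceil$. This gives $d\le nq^2$.

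Write $T=bM$ and fix $\nu\in(0,1]$. Given sets $H_1,\dots,H_m\subset\Lambda$ of density $1/b$, define

$$v_i=1+\nu-b\mathbf 1_{H_i},\qquad A_{i\tau}=v_i\circ\ell_\tau,\qquad K=d/T.$$

The *heavy* entries of $v_i$ are those in $H_i$, and they lie in $[-(b-1),-(b-2)]$. The other entries are *light* and lie in $[1,2]$. The mean of $v_i$ is $\nu$ and its variance is $b-1$. We use two choices.

- **Type I:** $b=2^{14}$, $\Lambda=[T]$, and $H_1=\dots=H_m$. Here we write $v$ and $A_\tau$, and $M$ is a multiple of $4$.
- **Type II:** $b=T$, $M=1$, and the sets $H_i$ are pairwise independent. Kernels of linear forms over $\mathbb F_T$ give such sets with $|\Lambda|\le mT^2$.

Two samples have inner product $\nu^2+b-1$ if they share both the node and the heavy set, and $\nu^2$ otherwise. The largest eigenvalues of the Gram matrices give

$$\begin{array}{c|ccc}&R^2&\bar R^2&R_m^2\\\hline\text{Type I}&\nu^2+\frac{b-1}n&\nu^2+b-1&\nu^2+b-1\\\text{Type II}&\nu^2+\frac{b-1}N&\nu^2+\frac{b-1}m&\nu^2+b-1\end{array}\tag{5}$$

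Node $\tau$ breaks ties by the label $\ell_\tau$. The size of a label class divides $K$, so TopK maps functions of $\ell_\tau$ to functions of $\ell_\tau$. By pairwise independence,

$$\langle A_{i\tau}-\nu\mathbf 1,\ X\circ\ell_\sigma\rangle=0\qquad\text{for }\sigma\ne\tau\text{ and }X\in\mathbb R^\Lambda.\tag{6}$$

In Type I, TopK acts on $X\circ\ell_\tau$ as Top1 acts on $X\in\mathbb R^T$. Moreover, (6) gives

$$\Big\langle A_\tau,\frac1n\sum_\sigma X\circ\ell_\sigma\Big\rangle=c(X):=\frac1T\sum_{j=1}^Tc_jX_j,\qquad c_j=\nu+\frac{v_j-\nu}n.\tag{7}$$

If $n\nu\ge2b$, every $c_j$ lies in $[\nu/2,2\nu]$. In particular, $c_j$ is positive even where $v_j$ is negative.

### A.2 Combining ridge instances

Multiplying all samples by $a$ is equivalent to dividing $\lambda$ by $a^2$, after rescaling $x$.

To combine up to four blocks, give each its own coordinates and its own group of $n'=\lfloor n/4\rfloor$ nodes. The other nodes get zero samples. Each node gives the lowest priority to coordinates outside its block. Duplicating coordinates lets us make $K$ the same in all blocks, and at least $N$.

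Since TopK is homogeneous, each block then runs as a separate instance with $n'$ nodes, the same $\theta$, and regularization parameter $\lambda'=\lambda n/n'\le5\lambda$. The data constants are at most the maxima over the blocks, and $\mathcal I$ is at least the maximum over the blocks. All our combinations have $TK\le d\le4TK$, so $\delta\le K/d\le8\delta$.

### A.3 Lemmas

Sequences are zero at negative indices.

**Lemma A.1.** Let $\rho^0>0$, $\omega>0$, and $S_s=\sum_{t\le s}\rho^t$. Suppose $\rho^{s+1}-\rho^s\ge\omega S_s$ for $0\le s<k$. Then $S_k\ge\frac12\omega W^2S_{k-W}$ for every integer $W\ge1$, and $\rho^k\ge\sqrt\omega\,S_{k-1}$.

*Proof.* The sequence is positive and increasing. The first claim is trivial for $k<W$. Otherwise, sum $\rho^{k-W+t}\ge t\omega S_{k-W}$ over $1\le t\le W$. For the second claim, sum $(\rho^{s+1})^2-(\rho^s)^2\ge2\omega\rho^sS_s\ge\omega(S_s^2-S_{s-1}^2)$ over $0\le s<k$. ∎

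**Lemma A.2.** Suppose all entries of $z$ are at most $U\ge0$, and at least $K$ entries are at most $-\beta$, where $\beta\in\mathbb R$. Then every entry selected by TopK is at most $2U-\beta$.

*Proof.* A selected entry has magnitude at least $\beta$. If it is nonpositive, it is at most $-\beta$. If it is positive, then $\beta\le U$, and the entry is at most $U\le2U-\beta$. ∎

## B Proofs for EC-LSVRG

### B.1 A lemma

Take a Type I block. Let $\Pi_\tau$ be the orthogonal projection onto the mean-zero functions of $\ell_\tau$. These ranges are mutually orthogonal. Put $\Pi_0=I-\sum_\tau\Pi_\tau$, and for every $i$ let

$$f_i^{(\tau)}(x)=\frac12\langle A_\tau,x\rangle^2+\frac\mu2\big(\|\Pi_0x\|^2+n\|\Pi_\tau x\|^2\big).\tag{8}$$

Then $f(x)=\frac1{2n}\sum_\tau\langle A_\tau,x\rangle^2+\frac\mu2\|x\|^2$.

**Lemma B.1.** Suppose $n\nu\ge2b$, $\mu\le\nu/(24T)$, and $\eta\nu T\ge C_0$. Start EC-LSVRG with $Q=Q_1=\mathrm{TopK}$ from $x^0=\mathbf 1$ and $h_\tau^0=0$. Then $f(x^k)\ge\nu^2/2$ for all $k$, on every sample path.

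*Proof.* At $x=\frac1n\sum_\sigma X\circ\ell_\sigma$ we have $\nabla f^{(\tau)}(x)=(c(X)v+\mu X)\circ\ell_\tau$. Hence all nodes follow one recursion in $\mathbb R^T$:

$$r^k=c(X^k),\qquad G^k=r^kv+\mu X^k,\qquad z^k=e^k+\eta(G^k-h^k),\qquad X^{k+1}=X^k-y^k-\eta h^k,$$

where $y^k=\mathrm{Top1}(z^k)$ and $r^0=\nu$. If $Q_1$ selects label $j$ in iteration $s$, it sets $h_j$ to $G_j^t$, where $w^s=x^t$. The index $t\le s$ is nondecreasing in $s$.

Let $S_k=\sum_{s\le k}r^s$, $\omega=\eta\nu/(8M)$, and $W=M/4$. We show by induction on $k$ that

$$r^{s+1}-r^s\ge\omega S_s\quad(0\le s<k),\qquad\|X^s\|_\infty\le12Tr^s/\nu\quad(0\le s\le k).\tag{9}$$

This holds for $k=0$. Assume it for $k$. Lemma A.1 gives $S_{k-W}\le S_k/128$. For $s\le k$ we have $\mu\|X^s\|_\infty\le r^s/2$. Thus the light entries of $G^s$ lie in $[0,3r^s]$, and its heavy entries lie in $[-br^s,-(b-3)r^s]$.

*The entry sent by $Q$.* Since $r$ is increasing, all entries of $G^s-h^s$ are at most $3r^s$. So all entries of $z^s$ and $e^{s+1}$ are at most $3\eta S_s$.

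There are $4W$ heavy labels. Hence one of them, $j$, is selected by neither compressor in iterations $k-2W+1,\dots,k-1$. It satisfies $|h_j^s|\le br^{k-2W}$ for $k-2W<s\le k$. Using $Wr^{k-2W}\le S_{k-W}$, we obtain

$$\frac{z_j^k}\eta\le3S_{k-2W}-(b-3)(S_k-S_{k-2W})+2Wbr^{k-2W}\le-(b-3)S_k+3bS_{k-W}\le-\frac b2S_k.$$

Therefore the entry sent is negative, and its magnitude $Y$ is at least $\eta bS_k/2$.

*The shift.* Suppose $Q_1$ selects a light label in iteration $s<k$, with $w^s=x^t$. That entry of $G^t-h^s$ has magnitude at most $3r^t$, so all entries do. Some heavy label $j$ was not selected by $Q_1$ in iterations $s-M+1,\dots,s-1$. Hence

$$(b-3)r^t-br^{s-M}\le|G_j^t-h_j^s|\le3r^t,$$

which gives $r^t\le2r^{k-M}$. So the light entries of $h^k$ are at most $6r^{k-M}\le8S_{k-W}/M$. Its heavy entries are nonpositive, and therefore

$$\eta\,c(h^k)\le\frac{16\eta\nu S_{k-W}}M\le\frac{\eta\nu S_k}{8M}\le\frac{\nu Y}{4T}.$$

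*The induction step.* Since $-c(y^k)\ge\nu Y/(2T)$, we get $r^{k+1}-r^k\ge\nu Y/(4T)\ge\omega S_k$. Also,

$$\|X^{k+1}-X^k\|_\infty\le Y+\eta br^k\le3Y\le12T(r^{k+1}-r^k)/\nu.$$

This proves (9) for $k+1$. Finally, $f(x^k)\ge(r^k)^2/2\ge\nu^2/2$. ∎

### B.2 Proof of Theorem 2.1

Let $\nu=\max\{\sqrt{L_f/\bar L},\,C_1/\sqrt n\}$. Then $\nu\le1$ and $\nu\le C_1\sqrt{L_f/\bar L}$. Take (8) with $n_0=\lceil2b/\nu^2\rceil\le n/2$ nodes and parameter $\mu_0=\mu/(C_1\bar L)$. We have $\mu_0\le\min\{\nu^2,\delta\nu\}/C_1$. So the first two assumptions of Lemma B.1 hold, and the global and local smoothness constants are $O(\nu^2)$ and $O(1)$.

Repeat each node $\lfloor n/(2n_0)\rfloor$ times. This gives $n_1\in[n/4,n/2]$ nodes. Multiply their functions by $C_1\bar Ln/n_1$. On this block, EC-LSVRG now follows the recursion of Lemma B.1 with stepsize $C_1\bar L\eta$.

Give each remaining node the function $\frac n{n-n_1}\cdot\frac\mu2t^2$ of one new coordinate $t$, started at $1$. Part (i) follows. TopK is exact on these nodes, so this coordinate equals $(1-\eta\mu)^k$ at iteration $k$.

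If $\eta\ge\delta/\sqrt{L_f\bar L}$, then $C_1\bar L\eta\nu T\ge C_1/8\ge C_0$, and Lemma B.1 gives $\mathcal I=\infty$. Otherwise $\eta\mu\le1/2$, and the new coordinate gives $\mathcal I\ge1/(4\eta\mu)\ge\sqrt{L_f\bar L}/(4\delta\mu)$. ∎

## C Proofs for EC-Quartz

### C.1 Lemmas

We use a Type I block with $n\nu\ge2b$. For a real sequence $r$, write $\|r\|_2^2=\sum_{k\ge0}(r^k)^2$ and $\dot r^k=r^{k+1}-r^k$.

**Lemma C.1.** Let $\|r\|_2<\infty$ and $e^0=0$. Define $z^k=e^k+\eta r^kv$, $y^k=\mathrm{Top1}(z^k)$, $e^{k+1}=z^k-y^k$, and $Y^k=\|z^k\|_\infty$.

(i) We have $\|Y\|_2\le6\eta T\|r\|_2$.

(ii) If $\|\dot r\|_2\le\|r\|_2/(12T)$, then $\sum_kr^kc(e^{k+1})\ge\frac{\eta\nu T}{256}\|r\|_2^2$.

*Proof.* By homogeneity, take $\eta=1$. For every label $j$,

$$(e_j^{k+1})^2+(y_j^k)^2-(e_j^k)^2=2r^kv_jz_j^k-(r^kv_j)^2.\tag{10}$$

Sum over $j$ and over $k\le k_0$. Since $\sum_j|v_j|\le3T$, we get $\sum_{k\le k_0}(Y^k)^2\le6T\sum_{k\le k_0}|r^k|Y^k$. The Cauchy–Schwarz inequality gives (i). As $\|e^{k+1}\|_\infty\le Y^k$, it follows that $e^k\to0$ and that all sums below converge.

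Let $E_j=\sum_k(y_j^k)^2$. For a light label $j$, summation by parts gives

$$\sum_kr^ky_j^k=v_j\|r\|_2^2+\sum_k\dot r^ke_j^{k+1}\ge\|r\|_2^2-\|\dot r\|_2\|Y\|_2\ge\tfrac12\|r\|_2^2.$$

There are at least $T/2$ light labels, and $y^k$ has at most one nonzero entry. Summing over the light labels and applying Cauchy–Schwarz gives $\sum_{j\text{ light}}E_j\ge T^2\|r\|_2^2/16$. By (i), $\sum_{j\text{ heavy}}E_j\le36T^2\|r\|_2^2$.

Summing (10) over $k$ gives $\sum_kr^kz_j^k=E_j/(2v_j)+v_j\|r\|_2^2/2$. The ratio $c_j/v_j$ is at least $\nu/4$ on light labels and at least $-2\nu/(b-2)$ on heavy labels. Since $c(v)>0$,

$$\sum_kr^kc(z^k)\ge\frac1{2T}\sum_j\frac{c_j}{v_j}E_j\ge\frac{\nu T}2\Big(\frac1{64}-\frac{72}{b-2}\Big)\|r\|_2^2\ge\frac{\nu T}{200}\|r\|_2^2.$$

Finally, $|\sum_kr^kc(y^k)|\le\frac{2\nu}T\|r\|_2\|Y\|_2\le12\nu\|r\|_2^2$. Subtracting this and using $T\ge2^{16}$ proves (ii). ∎

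**Lemma C.2.** Let $m=1$, $n\nu^2\ge2b$, and $\lambda\le\nu^2/C_0$. Start EC-Quartz from $\alpha_\tau^0=1$ and $x^0=u^0$, and put $\Gamma=\eta\nu T$. Then $\mathcal I=\infty$ in each of the following cases:

(a) $\theta T\Gamma\ge C_0$;

(b) $\Gamma\ge C_0$ and $\theta T\Gamma\le1/C_0$.

*Proof.* By (7) and induction, all nodes share the same $\alpha^k$, the same $a^k=\langle A_\tau,x^k\rangle$, and the same error $e^k\in\mathbb R^T$. This error follows the recursion of Lemma C.1. By (4),

$$a^{k+1}=(1-\theta)a^k+\theta q^k,\qquad q^k=\frac{c(v)}\lambda\alpha^k+c(e^k),\qquad r^k=\alpha^k+a^{k+1},\qquad\alpha^{k+1}=\alpha^k-\theta r^k.\tag{11}$$

Also $q^{k+1}-q^k=-c(y^k)$, $a^1=a^0>0$, and $r^0>0$.

*Case (a).* Let $\pi^k=a^{k+1}-a^k$ and $S_k=\sum_{s\le k}r^s$. Then $\pi^0=0$ and

$$\pi^{k+1}=(1-\theta)\pi^k-\theta c(y^k),\qquad r^{k+1}=(1-\theta)r^k+\pi^{k+1}.\tag{12}$$

We prove by induction that $-c(y^k)\ge\frac{\eta\nu}{4M}S_k$. Assume this at all times before $k$. By (12), $\pi^s\ge0$ and $r^s\ge0$ for $s\le k$.

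We first show that $S_k\ge4S_{k-M}$, which is trivial for $k<M$. For $k\ge M$, put

$$W=\frac M4,\qquad F=\frac{\eta\nu}{4M}S_{k-M},\qquad\varphi=1-(1-\theta)^W\ge\frac18\min\{1,\theta M\}.$$

By (12), $\pi^{k-M+t}\ge F\varphi$ for $W\le t\le M$. Consequently $r^{k-M+t}\ge F\varphi^2/\theta$ for $2W\le t\le M$. Hence

$$S_k\ge\frac{MF\varphi^2}{2\theta}\ge\frac{\nu\min\{1,\theta M\}^2}{512\lambda}S_{k-M}\ge4S_{k-M},$$

because $\nu/\lambda\ge C_0$ and $(\theta M)^2\nu/\lambda=\theta T\Gamma/b^2\ge2^{12}$.

Some heavy label was not selected in the previous $M-1$ iterations. Its entry in $z^k$ is at most $-\eta(b-2)(S_k-S_{k-M})\le-\eta bS_k/2$. All entries are at most $2\eta S_k$. So the selected entry is at most $-\eta bS_k/2$, and $c_j\ge\nu/2$ completes the induction. It follows that $a^k\ge a^0>0$ for all $k$.

*Case (b).* Suppose $\mathcal I<\infty$. Then $a^k$ tends to zero geometrically. Since $\alpha^{k+1}=(1-\theta)\alpha^k-\theta a^{k+1}$, so do $\alpha^k$ and $r^k$.

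Let $B=1+c(v)/\lambda$. As $c(v)=\nu^2+(b-1)/n$, we have $B\le3\nu^2/\lambda\le3\nu/\lambda$. From (11),

$$\dot r^k=\theta(B\alpha^{k+1}+\zeta^k),\qquad\zeta^k=c(e^{k+1})-(2-\theta)r^k.\tag{13}$$

Lemma C.1(i) gives $\|\zeta\|_2\le14\Gamma\|r\|_2$. Summation by parts gives $\sum_k\alpha^{k+1}\dot r^k=\theta\|r\|_2^2-\alpha^0r^0\le\theta\|r\|_2^2$. Multiplying (13) by $\dot r^k$ and summing, we obtain

$$\|\dot r\|_2^2\le\theta^2B\|r\|_2^2+14\theta\Gamma\|r\|_2\|\dot r\|_2.$$

Therefore

$$\frac{T\|\dot r\|_2}{\|r\|_2}\le\theta T\sqrt B+14\theta T\Gamma\le\sqrt{3\theta T\Gamma}+14\theta T\Gamma\le\frac1{12}.$$

So Lemma C.1(ii) applies, and $\sum_kr^k\zeta^k\ge(\Gamma/256-2)\|r\|_2^2$.

On the other hand,

$$\sum_kr^k\dot r^k=-\tfrac12(r^0)^2-\tfrac12\|\dot r\|_2^2\le0,\qquad\theta\sum_kr^k\alpha^{k+1}=\tfrac12(\alpha^0)^2-\tfrac12\theta^2\|r\|_2^2.$$

Multiplying (13) by $r^k$ and summing now gives $\sum_kr^k\zeta^k\le\frac12\theta B\|r\|_2^2\le\frac{3\Gamma}{2T}\|r\|_2^2$. This contradicts the lower bound, since $\Gamma\ge C_0$, $T\ge2^{16}$, and $r^0\ne0$. ∎

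### C.2 Proof of Theorem 3.1

Let $\nu=\max\{R/\bar R,\,C_1/\sqrt{n'}\}$, so that $\nu\le1$ and $\nu=O(R/\bar R)$. Combine two Type I blocks whose samples are multiplied by $C_1\bar R$ and $C_0C_1\bar R$, respectively. Add one coordinate on which all samples vanish and $x^0$ equals $1$. By (5), the data constants are as claimed.

The effective regularization parameter of the first block is $\lambda'/(C_1\bar R)^2\le\nu^2/C_0$. That of the second is $C_0^2$ times smaller. So Lemma C.2 applies to both, with parameters $\Gamma$ and $C_0^2\Gamma$, where

$$\Gamma\ge\frac{C_1^2\theta R\bar R}{40\delta\lambda}.$$

If $\theta\ge\delta\lambda/(R\bar R)$, then $\Gamma\ge C_0$. Either the first block satisfies (b) or the second satisfies (a), so $\mathcal I=\infty$. Otherwise $\theta\le1/2$. The added coordinate equals $(1-\theta)^k$, so $\mathcal I\ge1/(4\theta)\ge R\bar R/(4\delta\lambda)$. ∎

## D Proofs for EC-SDCA

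### D.1 A lemma

Sampling breaks the symmetry between nodes when $m>1$. We therefore compare all residuals with one common sequence.

**Lemma D.1.** Let $\theta\le1/m$, $n\ge C_0\ln T$, and $\eta\nu T\ge C_0$. Consider either

- a Type I block with $n\nu^2\ge C_0$ and $\lambda\le\min\{\nu^2,m\nu/T\}/C_0$, or
- a Type II block with $\lambda+T/N\le\nu^2/C_0$ and $\eta T\le n/2$.

If EC-SDCA starts from $\alpha_{i\tau}^0=1$, then $\mathbb E\|x^k\|^2\to\infty$.

*Proof.* Define

$$\rho^k=\nu\langle\mathbf 1,u^k\rangle,\qquad S_k=\sum_{s\le k}\rho^s,\qquad\omega=\frac{\eta\nu}{2M}.$$

Then $\rho^0=\nu^2/\lambda$. Let $r_\tau^k$ be the residual of the sample drawn by node $\tau$ in iteration $k$. Let $F_k$ be the event that $\frac1n\sum_\tau|r_\tau^k-\rho^k|\le\rho^k/50$.

We show by induction that, on $F_0\cap\dots\cap F_{k-1}$,

$$\rho^{s+1}-\rho^s\ge\begin{cases}\omega S_s&\text{in Type I},\\\omega\rho^s&\text{in Type II},\end{cases}\qquad0\le s<k,\tag{14}$$

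and, for every node $\tau$,

$$\max_i|r_{i\tau}^s|\le5\rho^s,\qquad\frac1m\sum_i|r_{i\tau}^s-\rho^s|\le\frac{\rho^s}{100},\qquad0\le s\le k.\tag{15}$$

We use two facts about the errors. In Type I, each entry of $z_\tau^k$ equals the corresponding entry of $\eta A_\tau$ times the sum of the $r_\tau^s$ since that coordinate was last sent. In Type II, each sample has only $K$ heavy coordinates, so

$$\|e_\tau^{k+1}\|_\infty\le\|e_\tau^k\|_\infty+2\eta|r_\tau^k|.\tag{16}$$

*Step 1: the residuals.* Assume (14) and (15) for $s<k$. Let $\chi=1$ in Type I and $\chi=1+\frac{b-1}{\lambda N}$ in Type II. Define $\xi$ by

$$r_{i\tau}^s=\rho^s+\chi\alpha_{i\tau}^s+\xi_{i\tau}^s.$$

In both types, the assumptions give $\chi\le\rho^0/C_0$ and $\chi\theta m\le3/2$. We claim that

$$|\xi_{i\tau}^s|\le\frac{\rho^s}{300}\quad(s\le k),\qquad5\chi\theta S_{k-1}\le\frac{\rho^k}{300}.\tag{17}$$

In Type I, $\xi_{i\tau}^s=\langle A_\tau-\nu\mathbf 1,u^s\rangle$, so $\xi_{i\tau}^0=\frac{b-1}{n\nu^2}\rho^0$. By (6), only the messages of node $\tau$ change this quantity. For $s<k$, the message $y_\tau^s$ occupies a fraction $1/T$ of the coordinates, and $\|y_\tau^s\|_\infty\le5\eta bS_s$. Thus

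$$|\xi_{i\tau}^{s+1}-\xi_{i\tau}^s|\le\frac{5\eta b^2}{nT}S_s\le\frac{10b}{n\nu}(\rho^{s+1}-\rho^s),$$

and $|\xi_{i\tau}^s|\le10b\rho^s/C_0$ for $s\le k$. The second bound in (17) follows from Lemma A.1, because $\theta^2/\omega=2M\theta\lambda/\nu\le2/C_0$.

In Type II, (4) and (6) give $\xi_{i\tau}^s=\frac1n\langle A_{i\tau}-\nu\mathbf 1,e_\tau^s\rangle$. The entries of $A_{i\tau}-\nu\mathbf 1$ have mean magnitude at most $2$. Summing (14) gives $\omega S_{s-1}\le\rho^s$. With (16), we obtain

$$|\xi_{i\tau}^s|\le\frac{20\eta S_{s-1}}n\le\frac{40\rho^s}{n\nu},\qquad5\chi\theta S_{k-1}\le\frac{10\chi\lambda}\nu\rho^k.$$

Since $n\nu\ge2\eta T\nu\ge2C_0$ and $\chi\lambda\le\nu^2/C_0$, this proves (17).

When a sample is drawn in iteration $s$, its value $\chi\alpha$ is replaced by $(1-\vartheta)\chi\alpha-\vartheta(\rho^s+\xi^s)$, where $\vartheta=\chi\theta m\le3/2$. We have $3|1-\vartheta|+\vartheta\le3$, and $\rho$ is increasing. By induction, $|\chi\alpha_{i\tau}^k|\le3.01\rho^k$. Moreover,

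$$\frac1m\sum_i|\chi\alpha_{i\tau}^k|\le\chi+\chi\theta\sum_{s<k}|r_\tau^s|\le\frac{2\rho^k}{300}.$$

Together with (17), these bounds prove (15) at time $k$.

*Step 2: growth.* Assume in addition that $F_k$ holds. Let $E_\tau=\sum_{s\le k}|r_\tau^s-\rho^s|$, so that $\frac1n\sum_\tau E_\tau\le S_k/50$. If Lemma A.2 applies to each $z_\tau^k$ with parameters $U_\tau$ and $\beta_\tau$, then

$$\rho^{k+1}-\rho^k=-\frac\nu n\sum_\tau\langle\mathbf 1,y_\tau^k\rangle\ge\frac\nu T\cdot\frac1n\sum_\tau(\beta_\tau-2U_\tau).\tag{18}$$

In Type I, a node has $MK$ heavy coordinates. At least $K$ of them were not sent in the previous $M-1$ iterations. So we can take

$$U_\tau=\eta(2S_k+bE_\tau),\qquad\beta_\tau=\eta\big((b-2)(S_k-S_{k-M})-bE_\tau\big).$$

Lemma A.1 gives $S_k\ge4S_{k-M}$. The average of $\beta_\tau-2U_\tau$ is therefore at least $\eta\big(\frac34(b-2)-4-\frac{3b}{50}\big)S_k\ge\eta bS_k/2$.

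In Type II, by (16) we can take

$$U_\tau=2\eta(S_k+E_\tau)+\eta b|r_\tau^k-\rho^k|,\qquad\beta_\tau=\eta(b-2)\rho^k-U_\tau.$$

Here $S_k\le(1+1/\omega)\rho^k\le(1+2b/C_0)\rho^k$. The average of $\beta_\tau-2U_\tau$ is therefore at least $\eta\big((b-2-\frac{3b}{50})\rho^k-7S_k\big)\ge\eta b\rho^k/2$.

In both types, (18) gives (14) at time $k$. This completes the induction.

*Step 3: the expectation.* Condition on a history in $F_0\cap\dots\cap F_{k-1}$. By (15), the variables $|r_\tau^k-\rho^k|/\rho^k$ are independent, lie in $[0,6]$, and have means at most $1/100$. By Hoeffding's inequality, $F_k$ fails with probability at most $\exp(-2n/600^2)\le1/T$. Hence

$$\mathbb P(F_0\cap\dots\cap F_{k-1})\ge(1-1/T)^k\ge4^{-k/T}.$$

On this event, $\rho^k\ge4^{\lfloor k/T\rfloor}\rho^0/(k+1)$. In Type I this follows from $S_s\ge4S_{s-M}$ and $\rho^k\ge S_k/(k+1)$. In Type II it follows from $(1+\omega)^T\ge4$. Since $\|x^{k+1}\|=\|u^k\|\ge\rho^k/\nu$, we conclude that

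$$\mathbb E\|x^{k+1}\|^2\ge\frac{4^{k/T}(\rho^0)^2}{16\nu^2(k+1)^2}\to\infty.\qquad∎$$

### D.2 Proof of Theorem 3.2

We combine the following blocks as in Section A.2, with all dual variables started at $1$. None of the blocks depends on $\theta$. Suppose $\mathcal I<\infty$.

*Block 1.* Take Type I with $\nu=\max\{R/\bar R,\,C_1/\sqrt{n'}\}$, and multiply the samples by $C_1\bar R$. The effective regularization parameter is

$$\frac{\lambda'}{(C_1\bar R)^2}\le\frac{5\min\{\nu^2,m\delta\nu\}}{C_1^2}.$$

So Lemma D.1 applies whenever $\theta\ge\delta\lambda/(R\bar R)$. Hence

$$\frac1\theta>\frac{R\bar R}{\delta\lambda}\ge\max\Big\{\frac1\delta,\frac{R^2}\lambda\Big\}.\tag{19}$$

*Block 2.* Take $mn'\le K$ mutually orthogonal samples of norm $2R_m$ on $mn'$ coordinates. TopK is exact on this block. Drawing a sample multiplies its dual variable by $1-\theta m-4\theta R_m^2/(\lambda n)$. If $\theta\ge\lambda n/(2R_m^2)$, no dual variable ever decreases in magnitude, so $x^k$ stays bounded away from zero. Hence

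$$\frac1\theta>\frac{2R_m^2}{n\lambda}.\tag{20}$$

*Block 3.* Let $\nu=C_1R\sqrt T/R_m$. If $\nu>1$, omit this block. In that case $RR_m/\sqrt\delta\le C_1R^2/\delta$, so (19) already covers the last term of $\mathcal B_{\rm Top}$.

Otherwise take Type II and multiply the samples by $R_m/\sqrt T$. The effective regularization parameter is $\lambda''=\lambda'T/R_m^2$. By (3),

$$\lambda''+\frac T{mn'}\le\frac{10TR^2}{R_m^2}\le\frac{\nu^2}{C_0}.$$

By (20), $\theta T/\lambda''\le n'/2$. So Lemma D.1 forces $\theta\nu T/\lambda''<C_0$, which gives

$$\frac1\theta>\frac{C_1RR_m\sqrt T}{C_0\lambda'}\ge\frac{RR_m}{\sqrt\delta\,\lambda}.\tag{21}$$

*Block 4.* Take one coordinate, with all samples equal to $\sqrt{\lambda'}$. TopK is exact here too. If $\bar\alpha^k$ is the mean dual variable of this block, then $x^{k+1}=\bar\alpha^k/\sqrt{\lambda'}$ and $\mathbb E\bar\alpha^k=(1-2\theta)^k$. By (19), $\theta\le1/4$. Jensen's inequality then gives $\mathcal I\ge1/(8\theta)$.

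Together with $1/\theta\ge m$ and (19)–(21), this proves $\mathcal I\ge\mathcal B_{\rm Top}/C$. By (3), (5), and $\lambda\le R^2$, every block has data constants $O(R)$, $O(\bar R)$, and $O(R_m)$. Block 1 also makes the first data constant at least $R$, as used in Corollary 3.3. ∎

## E Proofs for Nonnegative Data

In this section all norms are the standard ones.

### E.1 A lemma

**Lemma E.1.** Let $\delta=K/d$, $V(e)=\|e\|^2+\frac K2\|e\|_\infty^2$, and $e^+=e+q-\mathrm{TopK}(e+q)$. Then

$$V(e^+)\le\Big(1-\frac\delta4\Big)V(e)+\frac4K\|q\|_1^2.$$

*Proof.* Put $a=\|e\|_\infty$ and $a_+=\|e^+\|_\infty$. On an unselected coordinate, $(e_j^+)^2-e_j^2\le(a+a_+)|q_j|$. On a selected coordinate, $|e_j|\ge a_+-|q_j|$, so $e_j^2\ge2a_+|e_j|-a_+^2\ge a_+^2-2a_+|q_j|$. Summing and using Young's inequality gives

$$\|e^+\|^2+Ka_+^2\le\|e\|^2+(a+2a_+)\|q\|_1\le\|e\|^2+\frac K8a^2+\frac K2a_+^2+\frac4K\|q\|_1^2.$$

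Thus $V(e^+)\le V(e)-\frac{3K}8a^2+\frac4K\|q\|_1^2$. The claim follows from $V(e)\le\frac32da^2$. ∎

### E.2 Proof of Theorem 3.4

Let $Z^k=\frac1N\sum_{i,\tau}(r_{i\tau}^k)^2$, and let $\mathbb E_k$ be the expectation given the state at iteration $k$. We use the one-step inequality of Qian et al. (2021), found in the proof of their Theorem 3.3 for EC-Quartz and in their Lemma E.1 for EC-SDCA. In our notation, for $\theta\le1/m$ and any $\beta>0$, it states that

$$\mathbb E_k[\Delta^{k+1}]\le(1-\theta)\Delta^k+\frac{\beta+\theta\lambda}2\Big\|\frac1n\sum_\tau e_\tau^k\Big\|^2+\frac{\gamma\theta^2}2\Big(\mathcal B_0+\frac{R^2}{\gamma\beta}-\frac1\theta\Big)Z^k.$$

Let $V^k=\frac1n\sum_\tau V(e_\tau^k)$, which is at least $\|\frac1n\sum_\tau e_\tau^k\|^2$. Lemma E.1 gives

$$\mathbb E_k[V^{k+1}]\le\Big(1-\frac\delta4\Big)V^k+\frac{4\theta^2R_1^2}{\delta\lambda^2}Z^k.$$

Choose $\beta=\delta\lambda R/R_1$ and set $\Psi^k=\Delta^k+\frac{4(\beta+\theta\lambda)}\delta V^k$. The two inequalities yield

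$$\mathbb E_k[\Psi^{k+1}]\le\Big(1-\min\Big\{\theta,\frac\delta8\Big\}\Big)\Psi^k+\frac{\gamma\theta^2}2\Big(\mathcal B_0+\frac{33RR_1}{\delta\lambda\gamma}+\frac{32\theta R_1^2}{\delta^2\lambda\gamma}-\frac1\theta\Big)Z^k.$$

Since $\theta\le\delta\lambda\gamma/(34RR_1)$ and $\lambda\gamma\le R^2$, we have

$$\frac{32\theta R_1^2}{\delta^2\lambda\gamma}\le\frac{R_1}{\delta R}\le\frac{RR_1}{\delta\lambda\gamma}.$$

So the coefficient of $Z^k$ is nonpositive. Taking expectations, and using $\Delta^k\le\Psi^k$ and $\Psi^0=\Delta^0$, proves the theorem. ∎
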